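# When Do Marginal-Score Simulations of SGHMC Reach the Target?

Claude

*Autonomous unpublished manuscript*

## Abstract

The SGHMC dynamics can be written as a deterministic flow driven by the score of the joint distribution of position and momentum. The two particle methods that Liu, Zhuo and Zhu (2019) derive from this view, pSGHMC-det and pSGHMC-fGH, use scores of the marginals instead, so they follow different flows. We ask when these flows reach the target $p\propto e^{-U}$. For pSGHMC-det we find two obstructions: a disconnected sublevel set of $U$, and a complex zero of the partition function $\int e^{-\beta U}$ with $\operatorname{Re}\beta\ge1$. Each produces smooth stationary states with a wrong position marginal, and the second occurs even for strongly log-concave targets. Once energy-preserving rotations of the momenta are added, these are the only obstructions, in every dimension. Without rotations we give exact criteria in one dimension and for Gaussian targets. In contrast, the position marginal of pSGHMC-fGH converges for every target.

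## 1. Introduction

Particle-based variational inference methods (ParVIs) replace the noise of an MCMC dynamics by a deterministic interaction, built from an estimate of the score $\nabla\log q$ of the current distribution. Liu et al. (2019) extend this idea beyond the Langevin dynamics by writing regular MCMC dynamics as fiber-gradient Hamiltonian (fGH) flows. Applied to Stochastic Gradient Hamiltonian Monte Carlo (SGHMC; Chen et al., 2014), their framework yields two methods, pSGHMC-det and pSGHMC-fGH.

One step separates these methods from the framework. The position $\theta$ and momentum $r$ are treated as independent, so that only the scores of $q(r)$ and $q(\theta)$ are estimated. Independence holds at the target, but the dynamics does not preserve it. The equivalence theorem of Liu et al. therefore does not cover the two methods. The simplification is nevertheless attractive: pSGHMC-det never estimates a score in $\theta$. It only pushes the momentum marginal towards a Gaussian and leaves the rest to Hamiltonian motion. Is that enough to sample from $p$?

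In this work we show that the answer depends on two properties of the target: **(a)** whether the sublevel sets of $U$ are connected, and **(b)** whether its partition function vanishes in a complex half-plane. If either obstruction is present, pSGHMC-det has wrong stationary states, for every friction and every constant curl matrix. If neither is present, the flow converges once the momenta are occasionally rotated.

We then study the methods as proposed, without rotations. In one dimension the same two conditions decide the convergence of time averages, and for a class of analytic potentials that of the flow itself. For Gaussians the criterion is arithmetic: the position marginal of pSGHMC-det always converges for the target $\mathcal N(0,I_2)$, but not for $\mathcal N(0,\operatorname{diag}(1,1/4))$. The position marginal of pSGHMC-fGH converges for every target.

**Related work** Barp et al. (2021) develop the geometry of measure-preserving diffusions, and Shen et al. (2021) kernelize the fGH flow on the joint space. Taghvaei & Mehta (2019) and Wang & Li (2022) study accelerated flows that use the score of the position marginal. Convergence proofs for Stein variational gradient descent (SVGD; Liu & Wang, 2016), such as those of Lu et al. (2019) and Chizat et al. (2026), use an entropy dissipation that vanishes only at the target. We use the same standard compactness method. Our dissipation vanishes on an infinite-dimensional set, however, and the main task is to find the trajectories inside it. We know of no earlier convergence criterion for the two marginal-score flows.

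That task asks whether Gaussian momenta force a Gibbs distribution. The preprint *Closure of superstatistics* (2025, Sec. 5) argues that non-canonical steady states cannot have Maxwellian velocities. Lemma 3 shows that such a statement needs a hypothesis, and identifies it for ensembles that depend only on the energy. Complex zeros of partition functions go back to Yang & Lee (1952) and, in the temperature variable, to Fisher (1965). Recovering a state from its evolving marginals is the subject of quantum tomography (Leonhardt & Raymer, 1996). The nonresonant case of Theorem 10(c) is the classical counterpart of a reconstruction by Mouritzen & Mølmer (2005).

## 2. Preliminaries

Throughout, $U\in C^\infty(\mathbb R^d)$ tends to infinity at infinity, $\min U=0$, and $e^{-U}$ is integrable. Let $\gamma=\mathcal N(0,I_d)$ and
$$Z(\beta)=\int e^{-\beta U}d\theta\quad(\operatorname{Re}\beta\ge1),\qquad p=\frac{e^{-U}}{Z(1)},\qquad \mu=p\otimes\gamma .$$
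A general mass matrix reduces to the identity by a linear change of variables. The energy is $H=U+|r|^2/2$. Its Hamiltonian flow is $\Phi_t$, with generator $L=r\cdot\nabla_\theta-\nabla U\cdot\nabla_r$.

For a distribution $q(\theta,r)$, we write $\rho$ and $g$ for its position and momentum marginals, and $q(\phi)=\mathbb E_q[\phi]$. We call $q$ *Maxwellian* if $g=\gamma$. Convergence of distributions is weak convergence. The letter $M$ denotes constants that may change from line to line.

### 2.1. The Two Marginal-Score Flows

Let $C$ be a symmetric positive definite friction matrix with least eigenvalue $c$. Put $s[g]=\nabla\log(g/\gamma)$ and $w[\rho]=\nabla\log(\rho/p)$. The flows of Liu et al. (2019, Sec. 4) are
$$\text{pSGHMC-det:}\qquad \dot\theta=r,\qquad \dot r=-\nabla U(\theta)-Cs[g_t](r),\tag{1}$$
$$\text{pSGHMC-fGH:}\qquad \dot\theta=s[g_t](r),\qquad \dot r=-w[\rho_t](\theta)-Cs[g_t](r).\tag{2}$$
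They agree with SGHMC at product distributions. But SGHMC started from $\rho\otimes\gamma$ has $\partial_tq=-q\,r\cdot w[\rho]$ at time zero, so it creates dependence at once unless $\rho=p$.

In (1) we also allow the SVGD smoothing of the score, an option mentioned by Liu et al.:
$$s[g]=K*(rg+\nabla g),\qquad K(r)=e^{-|r|^2/(2h)},\quad h>0.\tag{3}$$
All our results on (1) hold for both choices of $s$. Write $\|s_t\|$ for the $L^2(g_t)$ norm of $s[g_t]$. Smooth, rapidly decaying solutions of (1) satisfy
$$\frac{d}{dt}\mathrm{KL}_\mu(q_t)=-\mathbb E_{g_t}\big[\nabla\log(g_t/\gamma)\cdot Cs[g_t]\big]\le-c\|s_t\|^2 .$$
Along (2) the same bound holds for $\mathcal E(q)=\mathrm{KL}_p(\rho)+\mathrm{KL}_\gamma(g)$, because the two terms $\pm\mathbb E_q[w\cdot s]$ cancel. We build these inequalities into the notion of solution.

**Definition 1 (Solution).** A solution of (1) is a weakly continuous curve $(q_t)_{t\ge0}$ that solves the associated continuity equation in distributions and satisfies
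$$\mathrm{KL}_\mu(q_t)+c\int_0^t\|s_\tau\|^2d\tau\le \mathrm{KL}_\mu(q_0)<\infty .\tag{4}$$
For (2), we replace $\mathrm{KL}_\mu$ by $\mathcal E$ and require $\|w[\rho_t]\|_{L^2(\rho_t)}$ to be locally integrable in $t$.

With the smoothing (3), solutions of (1) exist for every $q_0$ of finite KL divergence (Appendix B).

### 2.2. Translates on the Half-Line

We use the following result of Nyman (1950); see also Dales (2000, Sec. 4.7).

**Nyman's theorem.** *Let $\kappa\in L^1(0,\infty)$, extended by zero to the left. Suppose that $\kappa$ does not vanish almost everywhere on any interval $(0,\varepsilon)$, and that $\int_0^\infty e^{-zu}\kappa(u)du\neq0$ whenever $\operatorname{Re}z\ge0$. Then the translates $\kappa(\cdot-y)$, $y\ge0$, span a dense subspace of $L^1(0,\infty)$.*

## 3. Understanding the Limits of pSGHMC-det

We first describe the states on which the friction stops acting. We then state the criterion and sort targets by it.

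### 3.1. Technical Development

**On the dynamics side** In the long run, (1) behaves like Hamiltonian motion with Gaussian momenta.

**Lemma 2 (Limit points).** *Let $(q_t)$ solve (1). If $q$ is a limit point of $q_t$ as $t\to\infty$, then $(\Phi_\tau)_\#q$ is Maxwellian for every $\tau\in\mathbb R$. Every limit point of the time averages $\bar q_T=T^{-1}\int_0^Tq_t\,dt$ is Maxwellian and $\Phi$-invariant.*

The proof is in Appendix A.1. Conversely, a $\Phi$-invariant Maxwellian distribution of finite KL divergence is a stationary solution, since $s[\gamma]=0$.

**On the target side** Two mechanisms produce such distributions. The first redistributes mass among energy levels.

**Lemma 3 (Maxwellian ensembles).** *There is a Maxwellian distribution $q=f(H)\mu$ different from $\mu$ if and only if $Z$ has a zero with $\operatorname{Re}\beta\ge1$. For such a zero and small $\varepsilon\ne0$, one example is*
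$$q=(1+\varepsilon\psi)\mu,\qquad \psi=\operatorname{Re}\big(\beta^{d/2}e^{-(\beta-1)H}\big),\tag{5}$$
*and its position marginal is not $p$.*

The second moves mass between wells.

**Lemma 4 (Exchange between wells).** *Let $A_1,A_2$ be distinct components of a sublevel set $\{U<b\}$. There is $\psi\in C_c^\infty(\mathbb R^{2d})$, locally a function of $H$, such that*
$$\int\psi(\theta,r)p(\theta)d\theta=0\ \text{ for all }r,\qquad \int_{A_1\times\mathbb R^d}\psi\,d\mu>0 .$$

The proofs are in Appendices A.2 and A.3. The wells need not have the same depth or shape.

Hamiltonian motion may also fail to explore a single energy level. To separate this familiar difficulty from the two above, we allow an operation that changes no position and no energy.

**Definition 5 (Stirring).** Let $\sigma_n=(\tau_n,e_n,a_n,O_n)$ be i.i.d. with full support in the compact set
$$\mathcal S=[1,2]\times\mathbb S^{d-1}\times[-\infty,\infty]\times O(d).$$
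At time $t_n=\tau_1+\dots+\tau_n$, replace $r$ by $O_nr$ on the half-space $\{e_n\cdot\theta<a_n\}$. A *stirred solution* is right-continuous, follows (1) between these times, and satisfies (4). We require $q_{t_n}$ to be a measurable function of $\sigma_1,\dots,\sigma_n$.

Each stirring step is one $\mu$-preserving bijection, shared by all particles. It leaves the KL divergence unchanged, so all dissipation still comes from the marginal score.

### 3.2. The Convergence Criterion

**Definition 6 (Admissible target).** We call $U$ *admissible* if **(a)** every nonempty set $\{U<b\}$ is connected, and **(b)** $Z(\beta)\neq0$ whenever $\operatorname{Re}\beta\ge1$.

**Theorem 7 (Convergence criterion).** *For every dimension $d$ and friction $C$:*

**(a)** *If $U$ is admissible, every stirred solution satisfies $q_t\to\mu$ almost surely.*

**(b)** *If $U$ is not admissible, there is a smooth density $q$, with $\frac12\mu\le q\le\frac32\mu$ and $\rho\ne p$, that is stationary for (1) with or without stirring. It remains stationary if the Hamiltonian field is replaced by $Q_t\nabla H$, for any skew-symmetric matrices $Q_t$ that do not depend on $(\theta,r)$.*

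For (a), the idea is that a limit point must remain Maxwellian after every possible stirring step. This makes it isotropic in $r$ and then $\Phi$-invariant. Connectedness makes its density a function of $H$, and Lemma 3 identifies it. Details are in Appendix A.4.

### 3.3. Targets under the Criterion

**Type 1: a sublevel set is disconnected.** This includes every target with two strict local modes. The stationary states from Lemma 4 give the modes wrong weights. They also affect initializations with independent Gaussian momenta.

**Proposition 8 (Persistence of errors).** *Take $\psi$ from Lemma 4, so that $\mu(\psi)=0$. Let $\bar\psi(\theta)=\int\psi\gamma\,dr$ and $q_0=(1+\varepsilon\bar\psi)p\otimes\gamma$, with $\varepsilon>0$ small. Then $q_0(\psi)=\varepsilon p(\bar\psi^2)>0$. Every solution from $q_0$, stirred or not, satisfies*
$$\left|\frac{q_t(\psi)}{q_0(\psi)}-1\right|\le M\varepsilon\sqrt t,$$
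*with $M$ independent of $\varepsilon$ and $t$.*

Halving this error of order $\varepsilon$ therefore takes time at least of order $\varepsilon^{-2}$, however low the barrier is. The proof is in Appendix A.5.

**Type 2: the sublevel sets are connected, but $Z$ has a zero.** Convexity rules this out only on the line.

**Proposition 9 (Convex potentials).** *Every convex $U$ on $\mathbb R$ is admissible. In every dimension, for large integers $m$, the potential*
$$U_m(\theta)=(|\theta|^2+1/m)^{d/4}+|\theta|^{2m}-m^{-d/4}$$
*has a zero of $Z$ with $\operatorname{Re}\beta>1$. So does every potential sufficiently close to it in the uniform norm. The target defined by $U_m$ is unimodal, and it is strongly log-concave for $d\ge2$.*

The proof is in Appendix A.6.

**Type 3: admissible targets.** These include all Gaussians, for which $Z(\beta)=\beta^{-d/2}Z(1)$. More generally they include invertible affine images of products of one-dimensional log-concave targets, since $Z$ factorizes.

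**Discussions** The counterexamples are explicit smooth solutions. The convergence statements hold for all solutions in the sense of Definition 1. We prove existence for general data only for (1) with the smoothed score. For exact scores, including flow (2), they are conditional on the existence of a solution. Our results on (1) concern the infinite-particle flow, and we do not determine the limit of a typical initialization when $U$ is not admissible.

## 4. The Two ParVIs without Stirring

### 4.1. pSGHMC-det

For a one-dimensional potential with connected sublevel sets, almost every energy level $\{H=E\}$ is a single periodic orbit. We write $\omega(E)$ for its angular frequency.

For a Gaussian potential $U=\frac12\sum_j\omega_j^2\theta_j^2$ with $\omega_j>0$, a *resonance* is a nonzero $k\in\mathbb Z^d$ with $k\cdot\omega=0$. It is *odd* if $\sum_jk_j$ is odd.

**Theorem 10 (Convergence without stirring).** *Consider solutions of (1).*

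**(a)** *For $d=1$, all solutions satisfy $\bar q_T\to\mu$ if and only if $U$ is admissible. For any $d$, they do so if $U=\sum_jU_j(\theta_j)$, each $U_j$ is admissible, and each frequency function $\omega_j(E)$ has level sets of measure zero.*

**(b)** *Let $d=1$. Suppose $U$ is real-analytic, its only critical point is a nondegenerate minimum, and $\omega(E)\to\infty$ as $E\to\infty$. Then all solutions satisfy $q_t\to\mu$ if and only if $Z$ has no zero with $\operatorname{Re}\beta\ge1$.*

**(c)** *For a Gaussian target, all solutions satisfy $\rho_t\to p$ if and only if there is no odd resonance. They all satisfy $q_t\to\mu$ if and only if there is no resonance.*

The condition on $\omega$ in (b) holds for polynomials of degree at least four. The example in the introduction has $\omega=(1,2)$ and the odd resonance $(2,-1)$. It shows that stirring cannot be dropped from Theorem 7(a) when $d\ge2$. Such examples are in fact dense.

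**Corollary 11.** *Let $d\ge2$. Every $U$ has compactly supported perturbations, arbitrarily small in $C^2$, for which (1) has a smooth stationary state with a wrong position marginal.*

Both results are proved in Appendix A.7.

### 4.2. pSGHMC-fGH

Every coupling of $p$ and $\gamma$ is stationary for (2), so the joint distribution need not approach $\mu$. This does no harm to inference on $\theta$.

**Theorem 12 (Convergence for every target).** **(a)** *Every solution of (2) satisfies $\rho_t\to p$.*

**(b)** *Consider the continuous-time $N$-particle pSGHMC-fGH system, with the Blob score estimate (Chen et al., 2018) and fixed Gaussian kernels. It has a global solution from every initial state, and its positions approach the set of critical points of the Blob energy*
$$F(\Theta)=\sum_iU(\theta^{(i)})+\sum_i\log\sum_jK(\theta^{(i)}-\theta^{(j)}).$$

The reason is that a wrong position marginal exerts a persistent force on the momenta, which their bounded second moment cannot absorb. The proof is in Appendix A.8.

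## 5. Conclusions

Replacing joint scores by marginal scores separates two flows that were equivalent. The flow pSGHMC-fGH still reaches the correct position marginal for every target. The flow pSGHMC-det can stop at a wrong distribution for every multimodal target and for some strongly log-concave ones. With stirring, it converges from every initial state of finite KL divergence exactly when the sublevel sets are connected and the partition function has no zero in $\operatorname{Re}\beta\ge1$.

# Appendix

## A. Proofs

A solution of (1) and its time averages stay in the convex, weakly compact set
$$\mathcal K=\{q:\mathrm{KL}_\mu(q)\le\mathrm{KL}_\mu(q_0)\}.$$
All members of $\mathcal K$ have densities, and $q(|r|^2)$ is bounded on $\mathcal K$ by the entropy inequality. Let $\delta(q)$ be the bounded-Lipschitz distance from $g$ to $\gamma$. It is bounded, convex and continuous.

### A.1. Proof of Lemma 2

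We first show:
$$q^n\to q\text{ in }\mathcal K\ \text{ and }\ \|s[g^n]\|_{L^2(g^n)}\to0\quad\Longrightarrow\quad g=\gamma.\tag{6}$$
For the exact score and a test vector field $\xi$,
$$g^n(\operatorname{div}\xi-r\cdot\xi)=-g^n(\xi\cdot s[g^n])\to0 .$$
Hence $\nabla g+rg=0$ in distributions, so $g=\gamma$.

For the smoothed score, $s[g^n]\to s[g]$ locally uniformly, with a uniform bound. Thus $s[g]$ vanishes $g$-almost everywhere, and so on a set of positive Lebesgue measure. It is real-analytic, so it vanishes identically. The Fourier transform of $K$ has no zero, so again $\nabla g+rg=0$.

Next let $\phi\in C_c^\infty$ and $0\le\tau\le T$. Since $H$ is proper, the functions $\phi\circ\Phi_u$ have a common compact support. Testing the continuity equation at time $t+u$ with $\phi\circ\Phi_{\tau-u}$ gives
$$|q_{t+\tau}(\phi)-q_t(\phi\circ\Phi_\tau)|\le M_{\phi,T}\int_t^{t+\tau}\|s_u\|\,du .\tag{7}$$
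By (4), the right side tends to zero as $t\to\infty$.

Suppose $q_{t_n}\to q$ with $t_n\to\infty$. Then (7) gives $q_{t_n+\tau}\to(\Phi_\tau)_\#q$. By (4) and Fatou's lemma, $\liminf_n\|s_{t_n+\tau}\|=0$ for almost every $\tau\in[0,T]$. By (6) and continuity, $(\Phi_\tau)_\#q$ is Maxwellian for all $\tau\in[0,T]$. Negative times follow by applying this to a limit point of $q_{t_n-T}$.

For the averages, (6) and compactness show that $\|s_t\|$ is bounded away from zero on $\{t:\delta(q_t)\ge\varepsilon\}$. This set has finite measure by (4). Convexity gives $\delta(\bar q_T)\to0$, and averaging (7) in $t$ gives invariance. ∎

### A.2. Proof of Lemma 3

Suppose $Z(\beta)=0$ and $\operatorname{Re}\beta\ge1$. The function $\psi$ in (5) is bounded, and
$$\int\psi\,p\,d\theta=\operatorname{Re}\Big(\beta^{d/2}e^{-(\beta-1)|r|^2/2}\frac{Z(\beta)}{Z(1)}\Big)=0,\qquad \int\psi\,\gamma\,dr=\operatorname{Re}e^{-(\beta-1)U}.$$
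So $q$ is a Maxwellian probability density. The last expression equals $1$ at a minimizer of $U$, so $\rho\ne p$.

Conversely, suppose $Z$ has no such zero. Let $\nu$ be the law of $U$ under $p$. If $f\ge0$ is Borel and $f(H)\mu$ is Maxwellian, then
$$\int f(y+u)\,\nu(du)=1\quad\text{for almost every }y>0.\tag{8}$$
We show that (8) and $f\geq0$ imply $f=1$ almost everywhere.

Define the probability density $\kappa(u)=\int_{[0,u]}e^{-(u-v)}\nu(dv)$. Its Laplace transform is
$$\frac{Z(1+z)}{(1+z)Z(1)},$$
which has no zero for $\operatorname{Re}z\ge0$. Since $\min U=0$, we have $\kappa(u)\ge e^{-u}\nu([0,u])>0$ for $u>0$. Thus Nyman's theorem applies to $\kappa$. By (8) and Tonelli's theorem,
$$\int_0^\infty f(y+u)\kappa(u)\,du=1\quad\text{for every }y\ge0.\tag{9}$$
In particular, $f$ is locally integrable on $(0,\infty)$.

Take $\chi\in C_c(0,\infty)$, so that $|\chi|\le M\kappa$, and put
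$$B(y)=\int\big(f(y+v)-1\big)\chi(v)\,dv .$$
This function is continuous on $[0,\infty)$. By (9) and $f\ge0$, we have $|B|\le2M$. Fubini's theorem and (9) give $\int B(y+u)\kappa(u)du=0$ for all $y\ge0$. So $B$ annihilates a dense subspace of $L^1(0,\infty)$, and $B=0$. Since $B(0)=0$ for every $\chi$, we get $f=1$ almost everywhere. ∎

### A.3. Proof of Lemma 4

The sets $A_i$ are bounded and open, and $U=b$ on their boundaries. Let $u_i=\min_{A_i}U$ and fix $0<\eta<b-\max(u_1,u_2)$. Choose a smooth $\chi$ that is positive on $(-\infty,u_1+u_2+\eta)$ and zero elsewhere. Define
$$F_1(E)=\int_{A_2}\chi(E+U(\theta'))d\theta',\qquad F_2(E)=\int_{A_1}\chi(E+U(\theta'))d\theta' .$$
Each $F_i$ is smooth, positive for $E<u_i+\eta$, and zero otherwise. Hence
$$\psi=\frac{\mathbf 1_{A_1}(\theta)F_1(H)-\mathbf 1_{A_2}(\theta)F_2(H)}{\mu(\theta,r)}$$
is smooth, compactly supported, and locally a function of $H$. Its $\mu$-integral over $A_1\times\mathbb R^d$ is positive. For fixed $r$, both terms of the numerator have the same integral in $\theta$, namely
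$$\int_{A_1}\int_{A_2}\chi\big(|r|^2/2+U(\theta)+U(\theta')\big)\,d\theta'\,d\theta .$$
Therefore $\int\psi p\,d\theta=0$. ∎

### A.4. Proof of Theorem 7

For (b), take $q=(1+\varepsilon\psi)\mu$, with $\psi$ from Lemma 3 or 4 and $\varepsilon>0$ small. It is Maxwellian, so the friction vanishes. It is locally a function of $H$, so it is preserved by each divergence-free field $Q_t\nabla H$. It depends on $r$ only through $|r|$, so stirring preserves it.

We prove (a) in four steps. Let $R_\sigma$ be the stirring map, and put
$$S_\sigma q=(R_\sigma\circ\Phi_\tau)_\#q,\qquad q^n=q_{t_n}.$$
Members of $\mathcal K$ give no mass to hyperplanes. By the continuous mapping theorem, $(R_\sigma)_\#q$ and $S_\sigma q$ are jointly continuous on $\mathcal S\times\mathcal K$.

*Step 1: limit points stay Maxwellian after every stirring step.* Inequality (7) holds on intervals without a jump. The argument of A.1 on $[t_n,t_n+\frac12]$ therefore gives $\delta(q^n)\to0$.

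Put $Y_n=\delta(S_{\sigma_{n+1}}q^n)$. Along any subsequence with $(\sigma_{n+1},q^n)\to(\sigma,q)$, inequality (7) and continuity show that $q^{n+1}$ and $S_{\sigma_{n+1}}q^n$ both tend to $S_\sigma q$. By compactness, $Y_n\to0$.

The $Y_n$ are bounded, so dominated convergence for conditional expectations (Durrett, 2019, Sec. 4.6) gives
$$\mathbb E[Y_n\mid\sigma_1,\dots,\sigma_n]\to0\quad\text{almost surely}.$$
This conditional expectation is $\Gamma(q^n)$, where $\Gamma(q)=\mathbb E_\sigma\delta(S_\sigma q)$ is continuous. Thus, almost surely, every limit point $q$ of $(q^n)$ has $\Gamma(q)=0$. By full support, $S_\sigma q$ is Maxwellian for every $\sigma\in\mathcal S$.

*Step 2: limit points are isotropic and invariant.* Fix such a $q$, and let $q'=(\Phi_\tau)_\#q$ with $\tau\in[1,2]$. Comparing the choices $O$ and $I$ in Step 1 gives
$$q'(A\times O^{-1}B)=q'(A\times B)$$
for every half-space $A$ and Borel set $B$. Half-spaces determine finite measures. So $q'$ is invariant under $(\theta,r)\mapsto(\theta,Or)$ for all $O\in O(d)$.

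In particular, $q'$ is invariant under $J(\theta,r)=(\theta,-r)$. Let $q''=(\Phi_{3/2})_\#q$. Since $J\Phi_u=\Phi_{-u}J$, for $|u|\le\frac12$ we have
$$(\Phi_u)_\#q''=(J\Phi_u)_\#q''=(\Phi_{-u})_\#q''.$$
Hence $q''$ is $\Phi$-invariant, and $q=q''$.

*Step 3: their densities depend only on the energy.* By isotropy, $q=\Psi(\theta,H)\mu$, with $\Psi$ locally integrable on $D=\{(\theta,E):U(\theta)<E\}$. For $\zeta\in C_c^\infty(D)$, take $\phi=\zeta(\theta,H)r_i$. Then
$$L\phi=(r\cdot\nabla_\theta\zeta)r_i-\zeta\,\partial_iU,$$
where $\zeta$ is differentiated at fixed $E$.

Put $v=|r|=\sqrt{2(E-U)}$. In polar coordinates $dr=v^{d-2}dE\,dn$, and $\partial_{\theta_i}v^d=-d\,v^{d-2}\partial_iU$. After integration over the direction $n$, the identity $q(L\phi)=0$ becomes
$$\int_De^{-E}\,\Psi\;\partial_{\theta_i}(v^d\zeta)\,d\theta\,dE=0 .$$
Thus $\nabla_\theta\Psi=0$ in distributions on $D$. Cover $D$ by countably many boxes. By Fubini's theorem, for almost every $E$ the function $\Psi(\cdot,E)$ is locally constant on $\{U<E\}$, up to a null set. That set is connected, so $\Psi=f(E)$ almost everywhere.

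*Step 4: identification.* The limit point $q=f(H)\mu$ is Maxwellian, so $q=\mu$ by Lemma 3. Hence $q^n\to\mu$ almost surely. The gaps between jumps are at most $2$, so (7) gives $q_t\to\mu$. ∎

### A.5. Proof of Proposition 8

Let $\Lambda=\mathrm{KL}_\mu(q_0)$. Stirring preserves $\psi$, and $L\psi=0$, so
$$\tfrac d{dt}q_t(\psi)=-q_t\big(\nabla_r\psi\cdot Cs[g_t]\big).$$
Since $\int\nabla_r\psi\,p\,d\theta=0$, Pinsker's inequality gives
$$\big|\mathbb E_{q_t}[\nabla_r\psi\mid r]\big|^2\le2\|\nabla_r\psi\|_\infty^2\,\mathrm{KL}_p\big(q_t(\cdot\mid r)\big).$$
By the chain rule for entropy, the $g_t$-average of the last divergence is at most $\Lambda$. The Cauchy–Schwarz inequality and (4) now yield
$$|q_t(\psi)-q_0(\psi)|\le M\sqrt\Lambda\int_0^t\|s_u\|du\le M\Lambda\sqrt t .$$
Finally, $q_0(\psi)=\varepsilon p(\bar\psi^2)$, which is positive by Lemma 4. Bounding KL by the $\chi^2$ divergence gives $\Lambda\le\varepsilon^2p(\bar\psi^2)$. ∎

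### A.6. Proof of Proposition 9

For convex $U$ on $\mathbb R$, the length $\ell(u)$ of $\{U\le u\}$ is concave, increasing and unbounded. We have
$$Z(\beta)=\ell(0)+\int_0^\infty e^{-\beta u}\ell'(u)du .$$
For $a\ge1$, the function $e^{-au}\ell'(u)$ is positive and strictly decreasing. Pairing consecutive half-periods of $\sin bu$ gives $\operatorname{Im}Z(a+ib)<0$ for $b>0$. The case $b<0$ follows by conjugation, and $Z(a)>0$. The sublevel sets are intervals, so $U$ is admissible.

As $m\to\infty$, $U_m$ tends to $|\theta|^{d/2}$ inside the unit ball $\mathbb B$ and to infinity outside it. For $u\le1$, the set $\{|\theta|^{d/2}\le u\}$ has volume $|\mathbb B|u^2$. By dominated convergence, locally uniformly on $\operatorname{Re}\beta>0$,
$$Z_m(\beta)\to2|\mathbb B|\int_0^1ue^{-\beta u}du=\frac{2|\mathbb B|e^{-\beta}}{\beta^2}\,(e^\beta-1-\beta).$$

The last factor has infinitely many zeros. Otherwise Hadamard's theorem would write it as a polynomial times $e^{a\beta}$, which contradicts its growth in the two real directions. At a zero, $e^{\operatorname{Re}\beta}=|1+\beta|$, so all large zeros have $\operatorname{Re}\beta>1$. Rouché's theorem transfers one such zero to $Z_m$ for large $m$, and then to uniformly small perturbations of $U_m$.

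The function $U_m$ increases with $|\theta|$. For $d\ge2$, its first term has a positive definite Hessian everywhere. The second term is convex and has Hessian at least $2I$ outside $\mathbb B$. Hence $U_m$ is strongly convex. ∎

### A.7. Proofs of Theorem 10 and Corollary 11

Necessity in (a) and (b) follows from Theorem 7(b). For sufficiency, by compactness it is enough to identify the limit points in Lemma 2.

**Part (a).** Let $d=1$. For a regular value $E>0$ of $U$, the set $\{U<E\}$ is an interval and $\{H=E\}$ is one periodic orbit. By Sard's theorem, an invariant density is therefore $f(H)\mu$. Lemma 3 gives $f=1$.

In the product case, Fubini's theorem shows that, for almost every $(E_1,\dots,E_d)$, we have $\sum_jk_j\omega_j(E_j)\ne0$ for all nonzero $k\in\mathbb Z^d$. The flow is ergodic on the corresponding tori. So an invariant density is $f(H_1,\dots,H_d)\mu$, where $H_j=U_j+r_j^2/2$. If it is Maxwellian, then
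$$\int f(y+u)\,\nu_1(du_1)\cdots\nu_d(du_d)=1\quad\text{for almost every }y\in(0,\infty)^d .$$
The uniqueness of nonnegative solutions of (8), applied one coordinate at a time, gives $f=1$.

**Part (b).** Let $(\Phi_t)_\#q$ be Maxwellian for all $t$. Use energy–angle coordinates $(E,\varphi)$, in which $\dot\varphi=\omega(E)$. The function $\omega$ is positive and analytic on $(0,\infty)$, has a positive limit at $0$, and tends to infinity. So $\inf\omega>0$ and the zeros of $\omega'$ are isolated.

Define $c_k\in L^1(0,\infty)$ by $c_k(E)dE=H_\#(e^{ik\varphi}q)$. For $a\in C_c^\infty(\mathbb R)$, expand $a(r)=\sum_ka_k(E)e^{ik\varphi}$ on each orbit. The function $t\mapsto q(a\circ r\circ\Phi_t)$ is constant. Integrate it against a Schwartz function $\eta$ whose transform $\hat\eta(\lambda)=\int\eta(t)e^{i\lambda t}dt$ lies in $C_c^\infty(\mathbb R\setminus\{0\})$. This gives
$$\sum_{k\neq0}\int\hat\eta(k\omega(E))\,a_k(E)c_k(E)\,dE=0,$$
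where only finitely many $k$ contribute. Changing variables, we get for almost every $\lambda$
$$\sum_{(k,E):\,k\omega(E)=\lambda}\frac{c_k(E)}{|k\omega'(E)|}\,a_k(E)=0,\tag{10}$$
with absolutely summable coefficients. By using a countable uniformly dense family of functions $a$, we may take the exceptional set of $\lambda$ independent of $a$.

Fix a nonexceptional $\lambda\neq0$. The energies in (10) are bounded and do not accumulate in $(0,\infty)$. Each occurs with just one $k$. If some coefficient is nonzero, let $E_*$ be the largest energy with a nonzero coefficient.

Choose $a\ge0$, positive at $\sqrt{2E_*}$ and supported in a small neighborhood of it. Then $a(r)$ vanishes on all lower orbits in (10). On the orbit $E_*$, the value $r=\sqrt{2E_*}$ is attained at exactly one point, so $a(r)$ is supported in a short arc. Thus $a_k(E_*)\ne0$, contradicting (10).

All coefficients therefore vanish for almost every $\lambda$. Since $\omega$ is a local diffeomorphism off a discrete set, $c_k=0$ almost everywhere for $k\ne0$. Hence $q=f(H)\mu$, and Lemma 3 gives $q=\mu$.

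**Part (c).** The flow multiplies $z_j=r_j+i\omega_j\theta_j$ by $e^{i\omega_jt}$. Let $q$ be a limit point. Under $q$, the vector $(\operatorname{Re}(e^{i\alpha_j}z_j))_j$ has law $\gamma$ for every $\alpha\in\mathbb R\omega$. Sign changes preserve $\gamma$, so the same holds on the closure of $\mathbb R\omega+\pi\mathbb Z^d$. By Kronecker's theorem, this closure is
$$\{\alpha:\ k\cdot\alpha\in\pi\mathbb Z\text{ for every resonance }k\}.$$
If there is no odd resonance, it contains $(\pi/2,\dots,\pi/2)$. Then $(\omega_j\theta_j)_j\sim\gamma$, that is, $\rho=p$. If there is no resonance, it is all of $\mathbb R^d$. Then every linear functional has the same law under $q$ and $\mu$, so $q=\mu$.

Conversely, let $k$ be a resonance. Take a smooth, compactly supported $\chi\ge0$ with $\chi(0)>0$, and put
$$\psi=\chi(H)\operatorname{Im}\Big(\prod_{k_j>0}z_j^{k_j}\prod_{k_j<0}\bar z_j^{\,|k_j|}\Big).\tag{11}$$
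This function is bounded, nonzero, $\Phi$-invariant, and odd under $\theta\mapsto-\theta$. So $(1+\varepsilon\psi)\mu\neq\mu$ is Maxwellian and stationary for small $\varepsilon>0$.

Under $\mu$, the arguments of the $z_j$ are independent, uniform, and independent of the moduli. For $n\in\mathbb Z$, the mean of $e^{in\varphi}\sin^{|n|}\varphi$ is $i^n2^{-|n|}$. Therefore
$$\mu\Big(\psi\prod_j(\omega_j\theta_j)^{|k_j|}\Big)=2^{-\sum_j|k_j|}\,\operatorname{Im}\big(i^{\sum_jk_j}\big)\;\mu\Big(\chi(H)\prod_j|z_j|^{2|k_j|}\Big).$$
This is nonzero when $k$ is odd, so the position marginal is then wrong. ∎

**Corollary 11.** Place a minimizer of $U$ at the origin. Ratios of positive integers of opposite parity are dense in $(0,\infty)$. So there is a positive definite quadratic form $P$ with an odd resonance and with Hessian arbitrarily close to $\nabla^2U(0)$.

Let $\zeta\in C_c^\infty$ equal $1$ on the unit ball, and add $\zeta(\theta/\eta)(P-U)$ to $U$. This perturbation has $C^2$ norm $O(\|\nabla^2P-\nabla^2U(0)\|+\eta)$. The new potential equals $P$ on $\{|\theta|<\eta\}$. Use (11) there, with the support of $\chi$ small enough that $\psi$ extends smoothly by zero. The computations of part (c) apply unchanged. ∎

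### A.8. Proof of Theorem 12

**Part (a).** The bound on $\mathcal E$ makes $(\rho_t)$ tight and $q_t(|r|^2)$ bounded. For a vector field $\xi\in C_c^\infty(\mathbb R^d)$, put
$$\mathcal A\xi=\operatorname{div}\xi-\xi\cdot\nabla U,\qquad a(t)=\rho_t(\mathcal A\xi),\qquad b(t)=q_t(\xi(\theta)\cdot r).$$
The function $b$ is bounded, and $a(t)=-\rho_t(\xi\cdot w[\rho_t])$ for almost every $t$. The continuity equation gives
$$\dot a=q_t(\nabla\mathcal A\xi\cdot s),\qquad \dot b=a+q_t\big(r\cdot(D\xi)s-\xi\cdot Cs\big).$$
Both test functions are justified by a cutoff in $r$, using the second moment bound and the integrability of $s$ and $w$. It follows that $|\dot a|+|\dot b-a|\le M\|s_t\|$. Integrating over $[t,t+T]$ gives
$$T|a(t)|\le2\sup|b|+M(1+T)\int_t^{t+T}\|s_u\|\,du .$$
Let $t\to\infty$ and then $T\to\infty$. We obtain $a(t)\to0$. Every limit point $\rho$ thus satisfies $\nabla\rho+\rho\nabla U=0$ in distributions, so $\rho=p$.

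**Part (b).** Define $G(R)$ for the momenta $R=(r^{(i)})_i$ in the same way as $F$, with $|r|^2/2$ in place of $U$. Differentiating the logarithmic terms gives exactly the Blob score estimates. The particle system is therefore
$$\dot\Theta=\nabla G(R),\qquad\dot R=-\nabla F(\Theta)-(I_N\otimes C)\nabla G(R),$$
and $\frac d{dt}(F+G)\le-c|\nabla G|^2$.

Each logarithm lies in $[0,\log N]$, so $F+G$ is proper. Trajectories are thus bounded and global. By LaSalle's principle, their limit sets consist of bounded orbits on which $\nabla G=0$. On such an orbit, $\Theta$ and $\dot R=-\nabla F(\Theta)$ are constant. Boundedness forces $\nabla F(\Theta)=0$. ∎

## B. Details on the Smoothed Flow

The field (3) can be written as
$$s[g](r)=\mathbb E_{r'\sim g}\big[K(r-r')r'+\nabla K(r-r')\big].$$
It is a mean-field force with a smooth interaction, and it is bounded by $M(1+g(|r|))$.

For compactly supported $q_0$, the fixed-point argument of Dobrushin (1979) gives a unique solution as long as the support stays bounded. Along a trajectory, $\dot H=-r\cdot Cs$. The maximum of $H$ on the support therefore grows at most exponentially, and the solution is global.

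The change of variables formula gives, along trajectories,
$$\frac d{dt}\log\frac{q_t}{\mu}=\operatorname{div}(Cs)-r\cdot Cs .$$
Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. By the reproducing property, the expectation of the right side is $-\langle s,Cs\rangle_{\mathcal H^d}$. Since $K(0)=1$, this is at most $-c\sup|s|^2$, which proves (4). Restarting after each jump gives stirred solutions from the same initial data.

For general $q_0$ of finite KL divergence, condition it on $\{H\le n\}$. The initial divergences converge to $\mathrm{KL}_\mu(q_0)$. The resulting solutions lie in one compact entropy sublevel set, and their fields $s$ are uniformly bounded. They are therefore equicontinuous in time against test functions, and a subsequence converges locally uniformly in $t$. The fields converge locally uniformly in $r$, as in A.1, so the limit solves (1). Inequality (4) passes to the limit by lower semicontinuity.
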